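# Feedback-Free MAPS: Perturbation Sampling Alone Accelerates Zeroth-Order Descent on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) descent with isotropic perturbations needs $d$ times as many steps as gradient descent in dimension $d$. Momentum-guided samplers such as MAPS and ConMeZO try to recover this factor without changing the parameter update, but their worst-case guarantees are no better than those of isotropic sampling. We show that the whole factor can be recovered on sufficiently ill-conditioned problems. **Feedback-Free MAPS (FF-MAPS)** combines the MAPS sampler with constant-step ZO-SGD and accumulates only the Gaussian part of each perturbation in the momentum. On smooth strongly convex functions with condition number $\kappa$, with no minibatch noise and a small perturbation radius, it takes $O((d\sqrt\kappa+\kappa)\log(1/\varepsilon))$ steps. This is the rate of accelerated random search when $\kappa\le d^2$, and the step count of first-order gradient descent when $\kappa\ge d^2$. Under the same update, every norm-calibrated sampler needs $\Omega(\kappa\log(1/\varepsilon))$ steps, and every non-adaptive one needs $d$ times as many. We also analyze a variant with periodically cleared momentum, in the small-radius limit. There $d$ is replaced by a known bound on the intrinsic dimension plus a logarithm, and the speedup extends to convex functions and to nonconvex functions with Lipschitz Hessian.

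## 1 Introduction

Forward-only training avoids the activation memory of backpropagation, which makes it attractive for fine-tuning large models (Malladi et al., 2023). Its basic step measures the slope of the loss along one random direction and moves a short distance along that direction. The price is slow progress. A strongly convex problem that gradient descent solves in about $\kappa$ steps takes about $d\kappa$ such steps.

One response is to keep the step and choose better directions. Momentum-Aware Perturbation Sampling (MAPS; Anonymous, 2027) and ConMeZO (Behric et al., 2026) tilt each perturbation toward the momentum, and both report empirical gains. Their theory does not explain these gains. Guidance multiplies the leading term of the MAPS bound by at least $\sqrt{1+d\widetilde\lambda}$, where $\widetilde\lambda$ is the expected guidance strength. ConMeZO gains a factor of up to $d$ on steps where the momentum is aligned with the gradient, but its worst-case guarantee is proved with guidance switched off.

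This leaves a basic question open. *With the estimator, the update rule and the query budget all fixed, can a sampler improve the worst-case rate, and by how much?*

We show that a sampler can produce Nesterov acceleration. The authors of MAPS point out a positive feedback loop, in which guided queries bias the momentum that guides later queries. We cut this loop by changing one symbol in the momentum recursion. Guidance then *divides* the number of steps by $d\widetilde\lambda$, for every $d\widetilde\lambda$ between $1$ and $\min\{\sqrt\kappa,d/2\}$. No alignment is assumed. There is no extrapolation and no line search: the momentum affects the parameters only through the choice of the next direction.

The results are the following.

- **Acceleration by sampling.** FF-MAPS lowers the noiseless strongly convex complexity of ZO-SGD from $d\kappa$ to $d\sqrt\kappa+\kappa$, using two function values per step and one momentum vector (Theorem 4.3).
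- **The largest possible gain.** Under a constant learning rate, no norm-calibrated sampler beats $\kappa$, and no non-adaptive one beats $d\kappa$ (Theorem 5.1). For $\kappa\ge d^2$, FF-MAPS is therefore optimal and adaptive sampling is worth a factor $\Theta(d)$.
- **Intrinsic dimension and nonconvex losses.** In the small-radius limit and with periodic clearing, the bounds depend on the dimension of an unknown subspace containing the gradients, and not on $d$. For nonconvex losses with Lipschitz Hessian and gradient noise at most $\varepsilon$, the leading term is the first-order one, $L\Delta_0/\varepsilon^2$ (Theorem 4.4).

## 2 Related Work

**Accelerated Zeroth-Order Optimization.** Nesterov & Spokoiny (2017) obtain the rate $d\sqrt\kappa$ with isotropic directions by replacing the update with an extrapolated scheme. Accelerated methods also exist for comparison oracles (Lobanov et al., 2024; Richtárik & Mahran, 2026), and isotropic search is known to benefit from low intrinsic dimension (Golovin et al., 2020). The rate $d\sqrt\kappa$ is thus known when the optimizer may be redesigned. What is new here is that the distribution of the directions suffices to attain it.

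**Guided Perturbation Sampling.** Biasing random search toward past successes is an old idea (Solis & Wets, 1981). Later analyses measure the gain by the quality of a supplied direction (Maheswaranathan et al., 2019; Cheng et al., 2021; Ryabchenko et al., 2026). Cheng et al. also show that a historical prior compensates for an overly small learning rate. Parfenov et al. (2026) obtain a dimension-free bound, but their analysis updates the sampler with the exact gradient of an alignment objective, which one two-point query does not provide. Wang et al. (2026) prove almost sure convergence of a trust-region method on a momentum subspace. The closest algorithms to ours are MAPS and ConMeZO. We know of no earlier proof that guided sampling improves the worst-case order of well-tuned ZO-SGD on smooth strongly convex functions.

**Ideas Used in the Proofs.** Nemirovski (1982) obtains acceleration by keeping each new gradient orthogonal to the sum of past gradients and to the total displacement, through exact subspace minimization; see also Narkiss & Zibulevsky (2005). Our argument can be read as a damped stochastic version with a single guide. The exponent $7/4$ in the nonconvex bound is familiar from first-order methods (Carmon et al., 2017), and we pass from an averaged gradient to an averaged iterate as in Li & Lin (2022).

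## 3 Preliminaries

Let $f(x)=\mathbb E_\xi F(x;\xi)$ on $\mathbb R^d$, with $d\ge2$. Given a direction $S_t$, a radius $\mu$ and a constant learning rate $\eta$, ZO-SGD computes

$$
c_t=\frac{F(x_t+\mu S_t;\xi_t)-F(x_t-\mu S_t;\xi_t)}{2\mu},\qquad x_{t+1}=x_t-\eta\,c_tS_t. \tag{1}
$$

Equation (1) stays fixed throughout. The *small-radius limit* means $c_t=\langle\nabla F(x_t;\xi_t),S_t\rangle$. This is the setting analyzed by Behric et al. (2026) and Parfenov et al. (2026).

Isotropic sampling takes $S_t=R_t\sim\mathcal N(0,I_d)$. On a single parameter block with momentum $m_t$, MAPS takes

$$
S_t=\sqrt{1-\lambda_t}\,R_t+\sqrt{\lambda_t}\,\widetilde P_t,\qquad \widetilde P_t=\sqrt d\,\frac{m_t}{\|m_t\|},\qquad \lambda_t=\lambda b_t,\quad b_t\sim\mathrm{Bernoulli}(q). \tag{2}
$$

We set $\widetilde P_t=0$ when $m_t=0$, and write $\widetilde\lambda=q\lambda$. All the variables $R_t,b_t,\xi_t$ are independent.

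## 4 Methodology

### 4.1 Removing the feedback

MAPS and ConMeZO add a multiple of $c_tS_t$ to the momentum. In expectation, this weights the gradient component along $m_t$ by $1-\widetilde\lambda+d\widetilde\lambda$ and all other components by $1-\widetilde\lambda$. FF-MAPS adds $c_tR_t$ instead. In the small-radius limit, the mean of $c_tR_t$ is a fixed multiple of $\nabla f(x_t)$, whatever the momentum is. The parameter step is still guided, while the momentum becomes an unbiased record of past gradients.

### 4.2 Why guidance accelerates

The mechanism is informally as follows. Put $g_t=\nabla f(x_t)$, $\Gamma=d\widetilde\lambda$ and $\eta\approx1/(Ld)$. One step lowers the loss by about

$$
\eta\left(\|g_t\|^2+\Gamma\,\langle g_t,m_t/\|m_t\|\rangle^2\right).
$$

The same two terms control the growth of $\|m_t\|$. If the loss barely falls over $\Gamma d$ steps, the momentum stays short, so the average gradient over those steps is small. For a convex function, this turns out to be possible only near the minimum. Lemma A.5 makes this precise: $\Gamma d$ queries make as much guaranteed progress as a gradient step of size $\Gamma^2/L$ would if it were stable.

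### 4.3 Instantiation of FF-MAPS

The method has two integer parameters: a working dimension $2\le n\le d$ and a gain $1\le\Gamma\le n/2$. For any $q\in[1/2,1]$, set

$$
\widetilde\lambda=\Gamma/n,\qquad \lambda=\widetilde\lambda/q,\qquad \nu=\Gamma n,\qquad \eta=1/(C_0Ln), \tag{3}
$$

where $C_0$ is a large universal constant.

> **Algorithm 1: FF-MAPS**
>
> Set $m_0=0$. For $t=0,1,\dots$:
>
> 1. Draw $S_t$ by (2).
> 2. Compute $c_t$ and $x_{t+1}$ by (1).
> 3. Update the momentum by one of two rules.
>    - **Exponential:** $m_{t+1}=(1-1/\nu)\,m_t+c_tR_t$.
>    - **Periodic:** $m_{t+1}=m_t+c_tR_t$, cleared to $0$ after each period of $\nu$ steps.

The usual factor $1-\beta$ in the momentum recursion is omitted because (2) normalizes $m_t$.

### 4.4 Theoretical analysis

**Assumption 4.1.** *Each $F(\cdot;\xi)$ has an $L$-Lipschitz gradient. For every $x$, $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$. Also $f_\star=\inf f>-\infty$.*

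**Assumption 4.2.** *All gradients $\nabla F(x;\xi)$ lie in one subspace $E$ of dimension at most $n$. The algorithm does not know $E$.*

Assumption 4.2 always holds for $n=d$. Write $\Delta_t=f(x_t)-f_\star$. The letter $C$ denotes universal constants.

**Theorem 4.3 (Acceleration by sampling).** *Let Assumption 4.1 hold, let $f$ be $\alpha$-strongly convex, and put $\kappa=L/\alpha$. Run the exponential rule with $n=d$ and $\Gamma\le\sqrt\kappa$. For every $T$ and every radius $\mu>0$,*

$$
\mathbb E\Delta_T\le2\exp\!\Big(-\frac{\widetilde\lambda T}{C\kappa}\Big)\Delta_0+\frac{C\sigma^2}{\alpha}+\frac{CLd\kappa^2\mu^2}{\widetilde\lambda^2}. \tag{4}
$$

*In particular, take $\sigma=0$, $\Gamma=\lfloor\min\{\sqrt\kappa,d/2\}\rfloor$ and $\mu^2\le\varepsilon\Delta_0/(CLd^3\kappa^2)$, with $\varepsilon\le1/2$. Then $\mathbb E\Delta_T\le\varepsilon\Delta_0$ after*

$$
T=O\big((d\sqrt\kappa+\kappa)\log(1/\varepsilon)\big)\ \text{steps}.
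$$

Corollary A.6 extends (4) to the block-wise gating of MAPS.

Fine-tuning runs are usually much shorter than $d$. In that regime, rescaling the momentum to length $\sqrt d$ looks unsafe, because a guide of that length lying inside $E$ would make the step unstable. We prove that this is exponentially unlikely: the part of the guide inside $E$ keeps length $O(\sqrt n)$ without any intervention. This gives bounds free of $d$.

**Theorem 4.4 (Intrinsic dimension).** *Let Assumptions 4.1 and 4.2 hold. Run the periodic rule in the small-radius limit for $K$ complete periods, totaling $T$ steps. There is an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-Te^{-n}$, and $\Pr(\mathcal E)=1$ if $n=d$, such that the following hold.*

*(a) Let $f$ be convex with minimizer set $X_\star\neq\emptyset$, and suppose $f(x)-f_\star\ge\frac\alpha2\operatorname{dist}(x,X_\star)^2$ for all $x$. If $\Gamma\le\sqrt\kappa$, where $\kappa=L/\alpha$, then*

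$$
\mathbb E[\mathbf 1_{\mathcal E}\Delta_T]\le\exp\!\Big(-\frac{\widetilde\lambda T}{C\kappa}\Big)\Delta_0+\frac{C\sigma^2}{\alpha}.
$$

*(b) Let $f$ be convex, $\sigma=0$, and $D=\sup\{\operatorname{dist}(x,X_\star):f(x)\le f(x_0)\}<\infty$. In period $j=0,1,\dots$ use the gain $\Gamma_j=\min\{2^{\lfloor j/K_0\rfloor},\lfloor n/2\rfloor\}$, where $K_0$ is a universal constant. Then*

$$
\mathbb E[\mathbf 1_{\mathcal E}\Delta_T]\le CLD^2\Big(\frac{n^2}{T^2}+\frac1T\Big).
$$

*(c) Let $f$ be possibly nonconvex, with $\rho$-Lipschitz Hessian. Let $\bar x_j$ be the mean iterate of period $j$, and put $\zeta^2=L\Delta_0/(\widetilde\lambda T)+\sigma^2$. Then*

$$
\frac1K\sum_{j<K}\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla f(\bar x_j)\|\big]\le C\zeta+\frac{C\rho\Gamma^4\zeta^2}{L^2}.
$$

*If $\sigma\le\varepsilon\le\min\{L^2/\rho,\ \rho^{1/3}\Delta_0^{2/3}\}$, a suitable gain makes this $O(\varepsilon)$ with*

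$$
T=O\Big(\frac{L\Delta_0}{\varepsilon^2}+\frac{nL^{1/2}\rho^{1/4}\Delta_0}{\varepsilon^{7/4}}\Big).
$$

If the gradients span at most $k$ dimensions, then $n=\min\{d,\ k+\lceil\log(100T)\rceil\}$ gives $\Pr(\mathcal E)\ge0.99$. In part (c), the condition $\sigma\le\varepsilon$ can be met by the minibatch size, and each minibatch still supplies only one scalar. The corresponding guarantee for isotropic ZO-SGD is $O(nL\Delta_0/\varepsilon^2)$.

## 5 Lower Bounds

A *sampler* is any rule that draws $S_t$ using a random seed and the history. Let $\mathbb E_t$ condition on both. The sampler is *norm-calibrated* if, for every $v$,

$$
\mathbb E_t\|S_t\|^2\le d,\qquad \mathbb E_t\big[\|S_t\|^2\langle v,S_t\rangle^2\big]\ge\tfrac d2\,\mathbb E_t\langle v,S_t\rangle^2. \tag{5}
$$

This stops a sampler from hiding a learning-rate schedule in the length of $S_t$. It holds whenever $\|S_t\|^2=d$, for standard Gaussian directions, and for (2) with $\widetilde\lambda\le1/2$.

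The sampler is *non-adaptive* if, given the seed, the directions are independent and their laws do not depend on $f$. This includes isotropic sampling and every sequence of directions of length $\sqrt d$ chosen in advance.

**Theorem 5.1.** *Let $\kappa=L/\alpha\ge16$. Fix $T$, a constant learning rate $\eta>0$ and a norm-calibrated sampler, and run (1) without noise. There is a function $f(x)=\frac a2\|x-x_\star\|^2$ with $a\in\{\alpha,L\}$ and $x_\star\ne x_0$ for which*

$$
\mathbb E\Delta_T\ge(1-8/\kappa)^T\Delta_0.
$$

*If the sampler is non-adaptive, there is such a function with $\mathbb E\Delta_T\ge(1-4/\kappa)^{2T/d}\Delta_0$.*

Choosing $\kappa=16T$ gives the convex lower bound $LD^2/(64T)$. For non-adaptive samplers and $T\ge d$, choosing $\kappa=16T/d$ gives $dLD^2/(64T)$. Table 1 collects the comparison.

**Table 1.** Worst-case behavior of update (1) with norm-calibrated samplers, without noise and in the small-radius limit.

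| | Non-adaptive samplers | FF-MAPS | All samplers |
|---|---|---|---|
| Strongly convex: steps divided by $\log(1/\varepsilon)$ | $\Omega(d\kappa)$ | $O(d\sqrt\kappa+\kappa)$ | $\Omega(\kappa)$ |
| Convex: error divided by $LD^2$, for $T\ge d$ | $\Omega(d/T)$ | $O(d^2/T^2+1/T)$ | $\Omega(1/T)$ |

## 6 Conclusion

Once its feedback is removed, momentum guidance accelerates ZO-SGD. On smooth strongly convex problems with $\kappa\ge d^2$, it removes the dimension from the step count, which is the most that a norm-calibrated sampler can do.

Several questions remain. Our proofs do not cover the original accumulation of $c_tS_t$, or the LOZO-M and ZO-Adam updates. We do not prove that the term $d\sqrt\kappa$ is necessary. Assumption 4.2 requires an exact subspace, and the constants are not optimized. We report no experiments.

## A Convergence Analysis

We work in the small-radius limit, except in the last step of the proof of Theorem 4.3. The expectation $\mathbb E_t$ conditions on everything drawn before $R_t,b_t,\xi_t$. Let $\Pi$ be the orthogonal projector onto $E$, so that $f(x)=f(\Pi x)$. Put

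$$
A_t=\|\Pi\widetilde P_t\|^2,\qquad \vartheta=\mathbb E\sqrt{1-\lambda_t}\in[1/2,1].
$$

For a fixed vector $v$, Equation (2) gives

$$
s^2:=\mathbb E_t\langle v,S_t\rangle^2=(1-\widetilde\lambda)\|v\|^2+\widetilde\lambda\langle v,\widetilde P_t\rangle^2. \tag{6}
$$

Given $b_t$, the variable $\langle v,S_t\rangle$ is Gaussian. Its conditional second moment is at most $2s^2$, because $q\ge1/2$ and $\widetilde\lambda\le1/2$. Hence

$$
\mathbb E_t\langle v,S_t\rangle^4\le6s^4,\qquad \mathbb E_t\langle v,S_t\rangle^8\le Cs^8. \tag{7}
$$

**Lemma A.1 (Self-calibration).** *There is a universal $C_*\ge1$ such that, under the periodic rule, $\Pr(\max_{t\le T}A_t>C_*n)\le Te^{-n}$. The gain may differ between periods.*

*Proof.* We choose a small universal $\theta>0$ in Step 2, and then a large universal $\Lambda\ge16/\theta$. Put $a=\Lambda n$ and $C_*=5\Lambda$. Since $A_t\le d$, we may assume $d>5a$.

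*Step 1: one step inside a period.* Condition on the past and on $\xi_t$. Abbreviate $P=\widetilde P_t$, $R=R_t$, $A=A_t$ and $A'=A_{t+1}$. Define

$$
z=\Pi P-\frac AdP,\qquad Z=\frac{\langle z,R\rangle}{\sqrt A},\qquad Z'=\frac{\langle P,R\rangle}{\sqrt d},
$$

with $Z=0$ if $A=0$. Since $\|z\|^2=A(1-A/d)$, both $Z$ and $Z'$ are centered Gaussians of variance at most $1$. Let $\mathcal G_t$ be the event

$$
\big|\|R\|^2/d-1\big|\le\tfrac14,\qquad\|\Pi R\|^2\le a/4,\qquad|Z|,|Z'|\le\sqrt a/128.
$$

For large $\Lambda$, Gaussian and chi-square tail bounds give $\Pr(\mathcal G_t^c)\le e^{-n}/2$. Assume $\mathcal G_t$ for the rest of this step.

If $m_t=0$, then $A'\le d\|\Pi R\|^2/\|R\|^2\le a$. Otherwise $m_{t+1}$ is a positive multiple of $P+\omega R$, where $\omega=c_t\sqrt d/\|m_t\|$. Thus

$$
A'=\frac{\|\Pi P+\omega\Pi R\|^2}{W},\qquad W=1+\frac{2\omega Z'}{\sqrt d}+\frac{\omega^2\|R\|^2}{d}\in\Big[\frac{1+\omega^2}2,\ 2(1+\omega^2)\Big].
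$$

Cauchy–Schwarz gives $A'\le2(A+\|\Pi R\|^2)$. So in all cases,

$$
A\le a\quad\Longrightarrow\quad A'\le3a. \tag{8}
$$

Now let $A>a$ and put $w=\omega\sqrt A$. Expanding the square,

$$
W(A'-A)=2\omega\langle z,R\rangle-\omega^2\big(A\|R\|^2/d-\|\Pi R\|^2\big)\le2wZ-w^2/2.
$$

If $|\omega|\ge1$, the right side is at most $-w^2/4$ and $W\le4\omega^2$. Then $A'-A\le-A/16\le-1/\theta$.

If $|\omega|<1$, then $W\in[1/2,4]$ and $|W-1|\le2|\omega|$, so $|1/W-1|\le4|\omega|$. Then

$$
A'-A\le2wZ+8|wZ\omega|-w^2/8\le2wZ-w^2/16.
$$

With $Y=2wZ-w^2/16$, we have shown

$$
A>a\quad\Longrightarrow\quad\theta(A'-A)\le\max\{\theta Y,-1\}. \tag{9}
$$

*Step 2: an exponential moment.* Let $A>a$, and take expectations over $R_t,b_t$ without restricting to $\mathcal G_t$. We claim that

$$
\mathbb E\,e^{\max\{\theta Y,-1\}}\le1+32\theta/(\widetilde\lambda a). \tag{10}
$$

We have $w=\langle v,S_t\rangle$ for a fixed $v\in E$. Let $s^2=\mathbb Ew^2$. By (6),

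$$
|\mathbb E[wZ]|=\vartheta(1-A/d)\,|\langle v,P\rangle|/\sqrt A\le s/\sqrt{\widetilde\lambda a}.
$$

Also $Y\le16Z^2$. For $\theta\le1/128$, Cauchy–Schwarz and (7) give $\mathbb E[Y^2e^{16\theta Z^2}]\le C'(s^2+s^4)$, with $C'\ge1$ universal. Take $\theta\le1/(128C')$.

Suppose first that $\theta s^2\le1/(64C')$. The inequality $e^{\max\{y,-1\}}\le1+y+y^2e^{\max\{y,0\}}$ bounds the left side of (10) by

$$
1+\theta\Big(\frac{2s}{\sqrt{\widetilde\lambda a}}-\frac{s^2}{16}\Big)+C'\theta^2(s^2+s^4)\le1+\theta\Big(\frac{2s}{\sqrt{\widetilde\lambda a}}-\frac{s^2}{32}\Big).
$$

Maximizing over $s$ gives (10).

Suppose next that $\theta s^2>1/(64C')$. By (7) and the Paley–Zygmund inequality, $\Pr(w^2\ge s^2/2)\ge1/24$. So with probability at least $1/30$, both $w^2\ge s^2/2$ and $|Z|\le3$. For small $\theta$, this event forces $|w|\ge192$, and hence $\theta Y\le-\theta w^2/32\le-1/(4096C')$. The left side of (10) is then at most

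$$
(1-32\theta)^{-1/2}-\tfrac1{30}\big(1-e^{-1/(4096C')}\big).
$$

This is at most $1$ for a small universal $\theta$, which proves (10).

*Step 3: iteration.* Let $\Phi_t$ be the expectation of $e^{\theta A_t}$ restricted to $\bigcap_{i<t}\mathcal G_i$. At the start of a period, $\Phi_t\le1$. Inside a period, (8)–(10) give

$$
\Phi_{t+1}\le\big(1+32\theta/(\widetilde\lambda a)\big)\Phi_t+e^{3\theta a}.
$$

Since $\nu=\widetilde\lambda n^2$, we have $32\theta\nu/(\widetilde\lambda a)\le\theta a$, and so $\Phi_t\le\nu e^{4\theta a}$. By Markov's inequality, $A_t>5a$ and $\bigcap_{i<t}\mathcal G_i$ hold together with probability at most $\nu e^{-\theta a}\le n^2e^{-16n}\le e^{-n}/2$. A union bound over $t$ finishes the proof. □

**The stopped process.** Let $\tau$ be the first time with $A_t>C_*n$. Put $I_t=\mathbf 1(t<\tau)$ and $\mathcal E=\{\tau>T\}$. If $n=d$, then $\tau=\infty$ under either momentum rule. From now on we set $c_t=0$ for $t\ge\tau$, which changes nothing on $\mathcal E$. Define

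$$
g_t=I_t\nabla f(x_t),\qquad Q_t=\mathbb E_tc_t^2,\qquad e_t=\mathbb E[I_t\Delta_t].
$$

**Lemma A.2 (Moments).** *For every $v\in E$, and with constants independent of $C_0$,*

$$
\mathbb E_t[c_tR_t]=\vartheta g_t,\qquad I_t\,\mathbb E_t\langle v,S_t\rangle^2\le C\Gamma\|v\|^2, \tag{11}
$$

$$
|\langle g_t,m_t\rangle|\le\|m_t\|\sqrt{Q_t/(\widetilde\lambda d)}, \tag{12}
$$

$$
\mathbb E_t[c_t^2\|R_t\|^2]\le3dQ_t,\qquad\mathbb E_t[c_t^2\|\Pi R_t\|^2]\le3nQ_t,\qquad\mathbb E_t[c_t^2\|\Pi S_t\|^2]\le CnQ_t. \tag{13}
$$

*Proof.* All claims are trivial for $t\ge\tau$, so let $t<\tau$. The identity in (11) follows from $\mathbb ER_t=0$ and $\mathbb ER_tR_t^\top=I$. The inequality follows from (6), since $\widetilde\lambda\langle v,\widetilde P_t\rangle^2\le\widetilde\lambda A_t\|v\|^2\le C_*\Gamma\|v\|^2$.

Jensen's inequality over $\xi_t$ and (6) give $Q_t\ge\widetilde\lambda\langle g_t,\widetilde P_t\rangle^2$, which implies (12).

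Given $b_t$ and $\xi_t$, the response $c_t$ equals $\langle u,R_t\rangle$ plus a constant, for some fixed $u$. For an orthogonal projector $\Pi'$ of rank $r$,

$$
\mathbb E[c_t^2\|\Pi'R_t\|^2]=r\,\mathbb Ec_t^2+2\|\Pi'u\|^2\le(r+2)\,\mathbb Ec_t^2.
$$

Together with $\|\Pi S_t\|^2\le2\|\Pi R_t\|^2+2C_*n$, this gives (13). □

**Lemma A.3 (Descent).** *If $C_0$ is large enough, then for a universal $C_1$,*

$$
\mathbb E_t\Delta_{t+1}\le\Delta_t-\tfrac\eta2Q_t+C_1\eta\Gamma\sigma^2. \tag{14}
$$

*If $\sigma=0$, then also $\mathbb E_t\Delta_{t+1}^2\le\Delta_t^2$.*

*Proof.* Smoothness and $f=f\circ\Pi$ give $0\le\Delta_{t+1}\le\Delta_t+X_t$, where

$$
X_t=-\eta c_t\langle g_t,S_t\rangle+\tfrac12L\eta^2c_t^2\|\Pi S_t\|^2.
$$

The gradient noise is centered, lies in $E$, and is conditionally independent of $S_t$. By (11),

$$
\mathbb E_t[c_t\langle g_t,S_t\rangle]=\mathbb E_t\langle g_t,S_t\rangle^2\ge Q_t-C_1\Gamma\sigma^2.
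$$

By (13), the second term of $X_t$ has mean at most $\eta Q_t/2$ for large $C_0$. This proves (14).

If $\sigma=0$, then (7) and Cauchy–Schwarz give $\mathbb E_tX_t^2\le C\eta^2Q_t^2$. By (11) and $\|g_t\|^2\le2L\Delta_t$, we also have $\eta Q_t\le C\Delta_t/C_0$. For large $C_0$, therefore,

$$
\mathbb E_t\Delta_{t+1}^2\le\Delta_t^2-\eta Q_t\Delta_t+C\eta^2Q_t^2\le\Delta_t^2.\qquad\square
$$

We now fix $C_0$; later constants may depend on it. Multiplying (14) by $I_t$ and using $I_{t+1}\le I_t$ gives

$$
e_{t+1}\le e_t-\tfrac\eta2\,\mathbb EQ_t+C_1\eta\Gamma\sigma^2. \tag{15}
$$

Consider one period $t_0\le t<t_1=t_0+\nu$ of the periodic rule. Sums below run over this period, and $m_{t_1}$ is read before it is cleared. Put

$$
h=\eta\nu\Gamma=\frac{\Gamma^2}{C_0L},\qquad\delta=e_{t_0}-e_{t_1}+C_1h\sigma^2,\qquad\bar g=\frac1\nu\sum_tg_t,\qquad y_t=\Pi(x_t-x_{t_0}).
$$

**Lemma A.4 (One period).** *We have $\delta\ge0$ and*

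$$
\mathbb E\|\bar g\|^2\le\frac{C\delta}h,\qquad\max_{t_0\le t\le t_1}\mathbb E\|y_t\|^2\le Ch\delta,\qquad\frac1\nu\sum_t\mathbb E\langle g_t,y_t\rangle\le C\delta.
$$

*Proof.* Let $U=\sum_t\mathbb EQ_t$. By (15), $\eta U\le2\delta$.

We first bound the momentum. Let $M^2=\max_{t_0\le t\le t_1}\mathbb E\|m_t\|^2/d$ and $J=\sum_t\mathbb E|\langle g_t,m_t\rangle|$. Both are finite by (12) and (13). By (12), Cauchy–Schwarz and $\nu/\widetilde\lambda=n^2$,

$$
J\le nM\sqrt U.
$$

Expanding $\|m_t+c_tR_t\|^2$ and using (11) and (13) gives $dM^2\le2J+3dU$. Since $n\le d$, this implies $M^2\le2M\sqrt U+3U$. Hence $M\le3\sqrt U$ and $J\le3nU$. The same expansion inside $E$ now gives

$$
\mathbb E\|\Pi m_t\|^2\le2J+3nU\le9nU\qquad(t_0\le t\le t_1). \tag{16}
$$

The vector $\Pi m_{t_1}-\vartheta\nu\bar g$ is a sum of martingale differences, and its second moment is at most $3nU$. So $\mathbb E\|\bar g\|^2\le CnU/\nu^2=C\eta U/h$. This is the first claim.

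By (11) and Cauchy–Schwarz, $\|\mathbb E_t[c_t\Pi S_t]\|^2\le C\Gamma Q_t$. Split each increment of $y_t$ into its conditional mean and a martingale difference. With (13), this gives the second claim:

$$
\mathbb E\|y_t\|^2\le C\eta^2(\nu\Gamma+n)U\le C\eta^2\nu\Gamma U. \tag{17}
$$

For the third claim, summation by parts gives

$$
\begin{aligned}
\vartheta\sum_t\mathbb E\langle g_t,y_t\rangle&=\sum_t\mathbb E\langle m_{t+1}-m_t,y_t\rangle\\
&=\mathbb E\langle\Pi m_{t_1},y_{t_1}\rangle+\eta\sum_t\mathbb E[c_t\langle\Pi m_t,S_t\rangle]+\eta\sum_t\mathbb E[c_t^2\langle\Pi R_t,\Pi S_t\rangle].
\end{aligned}
$$

By (16) and (17), the first term is at most $C\eta\sqrt{n\nu\Gamma}\,U=C\eta\nu U$. By (11) and (16), the second is at most $C\eta\sqrt{\Gamma nU}\sum_t\sqrt{\mathbb EQ_t}\le C\eta\nu U$. By (13), the third is at most $C\eta nU$. Dividing by $\vartheta\nu$ finishes the proof. □

**Lemma A.5 (Progress on convex functions).** *Let $f$ be convex with $X_\star\ne\emptyset$, and put $r=I_{t_0}\operatorname{dist}(x_{t_0},X_\star)$. If $e_{t_0}>0$, then*

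$$
\delta\ge\frac1C\min\Big\{e_{t_0},\ \frac{h\,e_{t_0}^2}{\mathbb Er^2}\Big\}.
$$

*Proof.* Let $x_\star$ be the minimizer nearest to $x_{t_0}$. Convexity gives

$$
I_t\Delta_t\le\langle g_t,y_t\rangle+\langle g_t,x_{t_0}-x_\star\rangle.
$$

By (15), $e_{t_1}\le e_t+C_1h\sigma^2$ for each $t$ in the period, and so $e_{t_0}\le e_t+\delta$. Averaging over $t$ and applying Lemma A.4 gives

$$
e_{t_0}\le C\delta+\mathbb E[r\|\bar g\|]\le C\delta+C\sqrt{\delta\,\mathbb Er^2/h}.
$$

One of the last two terms is at least $e_{t_0}/2$. □

**Proof of Theorem 4.3.** Take $E=\mathbb R^d$. Here $\tau=\infty$, $\nu=\Gamma d$ and $\beta:=1-1/\nu$. Define

$$
H_t=\frac{\eta\|m_t\|^2}{16d},\qquad G_t=\langle m_t,x_t-x_\star\rangle,\qquad V_t=\Delta_t+H_t-\gamma G_t,\qquad\gamma=\frac{\Gamma^2}{C_2\kappa\nu}=\frac{\widetilde\lambda}{C_2\kappa},
$$

where $C_2$ is a large universal constant. Strong convexity gives

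$$
|G_t|\le\|m_t\|\sqrt{2\Delta_t/\alpha}\le Cd\sqrt{\kappa H_t\Delta_t}. \tag{18}
$$

Since $\Gamma\le\sqrt\kappa$, for large $C_2$ every state satisfies

$$
\tfrac12(\Delta_t+H_t)\le V_t\le\tfrac32(\Delta_t+H_t). \tag{19}
$$

Consider one small-radius step from an arbitrary state. By (11)–(13) and Young's inequality,

$$
\mathbb E_t\|m_{t+1}\|^2\le\beta^2\|m_t\|^2+2\beta\|m_t\|\sqrt{Q_t/\Gamma}+3dQ_t\le\beta\|m_t\|^2+4dQ_t.
$$

Combining this with (14),

$$
\mathbb E_t[\Delta_{t+1}+H_{t+1}]\le\Delta_t+H_t-\frac{H_t}\nu-\frac\eta4Q_t+C_1\eta\Gamma\sigma^2. \tag{20}
$$

Next expand $G_{t+1}=\langle\beta m_t+c_tR_t,\ x_t-x_\star-\eta c_tS_t\rangle$. Convexity, (11) and (13) give

$$
\mathbb E_tG_{t+1}\ge G_t-\frac{|G_t|}\nu+\frac{\Delta_t}2-C\eta\|m_t\|\sqrt{\Gamma Q_t}-C\eta dQ_t.
$$

By (18), $|G_t|/\nu\le\Delta_t/4+C\kappa H_t/\Gamma^2$. Also $\eta\|m_t\|\sqrt{\Gamma Q_t}=4\sqrt{H_t\,\eta\nu Q_t}$. Using $\kappa\ge\Gamma^2$,

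$$
\mathbb E_tG_{t+1}\ge G_t+\frac{\Delta_t}4-\frac{C\kappa\nu}{\Gamma^2}\Big(\frac{H_t}\nu+\eta Q_t\Big). \tag{21}
$$

Subtract $\gamma$ times (21) from (20). For large $C_2$, using $\gamma\le1/\nu$ and (19),

$$
\mathbb E_tV_{t+1}\le V_t-\frac\gamma4(\Delta_t+H_t)+C_1\eta\Gamma\sigma^2\le\Big(1-\frac\gamma6\Big)V_t+C_1\eta\Gamma\sigma^2.
$$

It remains to restore the radius. As a function of $z=(\sqrt L\,x,\sqrt{\eta/d}\,m)$, the potential $V$ is nonnegative and has a $C$-Lipschitz gradient. Thus $\|\nabla V\|^2\le CV$, and

$$
V(z+u)\le(1+\gamma/12)V(z)+C\|u\|^2/\gamma.
$$

The two-point response differs from the directional derivative by at most $L\mu\|S_t\|^2/2$. The resulting change $u$ in the next state satisfies

$$
\mathbb E_t\|u\|^2\le\tfrac14L^2\mu^2\,\mathbb E_t\Big[\|S_t\|^4\Big(L\eta^2\|S_t\|^2+\frac\eta d\|R_t\|^2\Big)\Big]\le CLd\mu^2.
$$

The actual algorithm therefore satisfies

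$$
\mathbb E_tV_{t+1}\le(1-\gamma/12)V_t+C\eta\Gamma\sigma^2+CLd\mu^2/\gamma.
$$

Iterate from $V_0=\Delta_0$. Equation (19) and $\eta\Gamma/\gamma\le C/\alpha$ give (4). The step count follows from $\kappa/\widetilde\lambda=d\kappa/\Gamma$ and $\widetilde\lambda\ge1/d$. □

**Proof of Theorem 4.4.** Lemma A.1 bounds $\Pr(\mathcal E)$, and $e_T=\mathbb E[\mathbf 1_{\mathcal E}\Delta_T]$.

*(a)* We have $\mathbb Er^2\le2e_{t_0}/\alpha$ and $h\alpha\le1$. Lemma A.5 gives

$$
e_{t_1}\le(1-h\alpha/C)\,e_{t_0}+C_1h\sigma^2.
$$

Iterate over periods and use $h\alpha/\nu=\widetilde\lambda/(C_0\kappa)$.

*(b)* We may assume $\Delta_0>0$. Convexity along the segment from $x_t$ to its nearest minimizer gives $\operatorname{dist}(x_t,X_\star)\le D\max\{1,\Delta_t/\Delta_0\}$. By Lemma A.3, $\mathbb E\Delta_t^2\le\Delta_0^2$, so $\mathbb Er^2\le2D^2$.

The sequence $e_t$ is nonincreasing, and we may assume it is positive. If a period starts with $e_{t_0}\le4LD^2/\Gamma^2$, Lemma A.5 gives, for a universal integer $K_0$,

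$$
\frac1{e_{t_1}}-\frac1{e_{t_0}}\ge\frac{\delta}{e_{t_0}^2}\ge\frac{\Gamma^2}{K_0LD^2}. \tag{22}
$$

The starting condition holds initially, since $\Delta_0\le LD^2/2$. After $K_0$ periods at gain $\Gamma$, (22) gives $e_t\le LD^2/\Gamma^2$. So the condition still holds after the gain doubles, and (22) applies to every period. Thus

$$
e_T\le K_0LD^2\Big/\sum_j\Gamma_j^2,\qquad T=n\sum_j\Gamma_j.
$$

If at least half the steps use the gain $\lfloor n/2\rfloor$, then $\sum_j\Gamma_j^2\ge T/6$. Otherwise the geometric schedule gives $T/2\le2K_0n\max_j\Gamma_j$, and $\sum_j\Gamma_j^2\ge T^2/(Cn^2)$. Either case proves (b).

*(c)* Expand $\nabla f$ around $\Pi\bar x_j$ and average over period $j$. The linear terms cancel, so on $\mathcal E$,

$$
\|\nabla f(\bar x_j)-\bar g\|\le\frac\rho{2\nu}\sum_t\|\Pi(x_t-\bar x_j)\|^2\le\frac\rho{2\nu}\sum_t\|y_t\|^2.
$$

Writing $\delta_j$ for the value of $\delta$ in period $j$, Lemma A.4 gives

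$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla f(\bar x_j)\|\big]\le C\sqrt{\delta_j/h}+C\rho h\delta_j.
$$

By telescoping, $K^{-1}\sum_j\delta_j\le\Delta_0/K+C_1h\sigma^2\le Ch\zeta^2$. Jensen's inequality yields the stated bound.

For the step count, take

$$
\Gamma=\Big\lfloor\min\Big\{\frac n2,\Big(\frac{L^2}{\rho\varepsilon}\Big)^{1/4}\Big\}\Big\rfloor,\qquad K=\Big\lceil\frac{L\Delta_0}{\Gamma^2\varepsilon^2}\Big\rceil.
$$

The conditions on $\varepsilon$ ensure $\Gamma\ge1$ and $\Gamma^2\varepsilon^2\le L\Delta_0$. Since $\widetilde\lambda T=K\Gamma^2$, we get $\zeta^2\le2\varepsilon^2$, and the bound is $O(\varepsilon)$. Finally $T=K\Gamma n\le2nL\Delta_0/(\Gamma\varepsilon^2)$, which has the claimed order. □

**Corollary A.6 (Block-wise gating).** *Split the parameters into $B$ blocks of dimensions $d_\ell$. At each step, apply (2) separately, with a common $b_t$, to $pB$ uniformly chosen blocks, where $0<p<1$ and $pB$ is an integer. Leave the other blocks Gaussian. If $\widetilde\lambda:=pq\lambda=\Gamma/d$, then (4) holds under the other hypotheses of Theorem 4.3, with $C$ depending only on $\chi=d/((1-p)\min_\ell d_\ell)$.*

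*Proof.* Every block is guided with the same probability, so the identity in (11) still holds with some $\vartheta\ge1-\widetilde\lambda$. Cauchy–Schwarz gives $\mathbb E_t\langle v,S_t\rangle^2\le(1+\Gamma)\|v\|^2$. The proof of (13) is unchanged.

Two distinct blocks are both selected with probability at most $p^2$. Hence, for $m_t\ne0$,

$$
Q_t\ge q\lambda\,p(1-p)\sum_\ell\langle g_{t,\ell},\widetilde P_{t,\ell}\rangle^2\ge\frac{\widetilde\lambda d}{\chi}\cdot\frac{\langle g_t,m_t\rangle^2}{\|m_t\|^2}.
$$

So (12) holds with an extra factor $\sqrt\chi$. Repeat the proofs of (14) and Theorem 4.3 with $H_t=\eta\|m_t\|^2/(16\chi d)$. □

## B Proof of the Lower Bounds

We first check (5) for the sampler (2). For $S\sim\mathcal N(u,s^2I)$,

$$
\mathbb E[\|S\|^2\langle v,S\rangle^2]=\mathbb E\|S\|^2\,\mathbb E\langle v,S\rangle^2+2s^4\|v\|^2+4s^2\langle u,v\rangle^2.
$$

Applied conditionally on $b_t$, this settles the case $m_t\ne0$, as well as standard Gaussian sampling. If $m_t=0$, the left side equals $(d+2)\,\mathbb E(1-\lambda_t)^2\|v\|^2$, which is at least $\frac d2(1-\widetilde\lambda)\|v\|^2$.

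**Proof of Theorem 5.1.** On $f(x)=\frac a2\|x-x_\star\|^2$, the two-point response is exact for every radius. With $u_t=x_t-x_\star$,

$$
\|u_{t+1}\|^2=\|u_t\|^2-2\eta a\langle u_t,S_t\rangle^2+\eta^2a^2\|S_t\|^2\langle u_t,S_t\rangle^2.
$$

If $\eta\ge4/(Ld)$, take $a=L$. By (5), $\mathbb E_t\|u_{t+1}\|^2\ge\|u_t\|^2$, and both claims follow.

Otherwise take $a=\alpha$. Then

$$
\mathbb E_t\|u_{t+1}\|^2\ge(1-2\eta\alpha d)\|u_t\|^2\ge(1-8/\kappa)\|u_t\|^2,
$$

which proves the first claim.

For a non-adaptive sampler, condition on the seed and let $\Sigma_t=\mathbb E[S_tS_t^\top\mid\text{seed}]$. Independence gives $\mathbb E[u_T\mid\text{seed}]=Nu_0$, where $N$ is the ordered product of the matrices $I-\eta\alpha\Sigma_t$. Each $\eta\alpha\Sigma_t$ is positive semidefinite with trace at most $4/\kappa$. So $\det N\ge(1-4/\kappa)^T$, and the arithmetic–geometric mean inequality gives

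$$
\frac1d\|N\|_F^2\ge(\det N)^{2/d}\ge(1-4/\kappa)^{2T/d}.
$$

The left side is the average of $\|Nu_0\|^2$ over the $d$ coordinate vectors $u_0$. Take the expectation over the seed and apply Jensen's inequality. Some coordinate vector $u_0$ then satisfies $\mathbb E\|u_T\|^2\ge(1-4/\kappa)^{2T/d}\|u_0\|^2$. □
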